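# A short proof that the most informative set of patterns cannot be approximated from *p* values

Claude

*Autonomous unpublished manuscript*

**Abstract** Lijffijt, Papapetrou and Puolamäki formulated pattern set mining as the choice of $k$ out of $n$ constraints that maximize a global $p$ value. They showed that, for general null models, an algorithm that sees only $p$ values and is faster than exhaustive search has no finite approximation ratio. Their hard instance is produced by a procedure that balances an exponentially large array of probabilities. We replace it with one product formula, which is verified by multiplying the means of independent bits. The proof also gives the exact bound: for $1\le k<n$, a deterministic algorithm that sees only $p$ values and has a finite approximation ratio must, in the worst case, evaluate all $\binom nk$ candidate sets. This holds even if the constraints are mutually independent under the null model.

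**Keywords** Pattern mining · Statistical significance testing · Non-approximability · Query complexity

## 1 Introduction

A collection of patterns can be said to explain a data set if the data stop being surprising once the patterns are built into the null model. Lijffijt et al. (2014) turned this idea into an optimization problem. Each pattern acts as a constraint on the null model, and the task is to select the $k$ constraints under which the $p$ value of the data is largest.

Their main negative result (their Theorem 2) says that $p$ values alone cannot guide this selection: no algorithm that relies only on them and beats exhaustive search has a finite approximation ratio. The proof hides one good set $S$ among many bad ones. The difficulty is that all $2^n$ $p$ values come from one probability distribution, so raising the value of $S$ tends to leave traces in its subsets and supersets. Lijffijt et al. remove these traces by adjusting $2^n$ weights, one level of the subset lattice at a time, and then normalizing.

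We show that no adjustment is needed. Let the constraints be given by independent biased bits, and let the test statistic be one further bit. A single product term in the law of this last bit changes the $p$ value of $S$ and of no other set.

Table 1 gives an example with three constraints and $S=\{1,2\}$. Every set of constraints has $p$ value exactly $0.1$, except $S$, whose value is $0.7561$. An algorithm therefore learns nothing about $S$ beyond the fact that the sets it has tried so far were wrong.

**Table 1** The construction of Sect. 3.2 with $n=3$, $S=\{1,2\}$, $\delta=0.1$ and $t=0.9$

| $x_1x_2x_3$ | $Pr(x)$ | $Pr(y=1\mid x)$ | $I=\{i: x_i=1\}$ | $p(I)$ |
|---|---|---|---|---|
| 000 | 0.729 | 0.109 | $\emptyset$ | 0.1 |
| 100 | 0.081 | 0.019 | $\{1\}$ | 0.1 |
| 010 | 0.081 | 0.019 | $\{2\}$ | 0.1 |
| 001 | 0.081 | 0.100 | $\{3\}$ | 0.1 |
| 110 | 0.009 | 0.829 | $\{1,2\}$ | **0.7561** |
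| 101 | 0.009 | 0.100 | $\{1,3\}$ | 0.1 |
| 011 | 0.009 | 0.100 | $\{2,3\}$ | 0.1 |
| 111 | 0.001 | 0.100 | $\{1,2,3\}$ | 0.1 |

Constraint $i$ requires $x_i=1$, and $p(I)$ is the probability that $y=1$ given the constraints in $I$.

For $1\le k<n$ and algorithms that see only $p$ values, the contributions of this paper are as follows:

- a proof of the non-approximability theorem from one explicit formula, with no recursion, normalization or auxiliary lemma,
- the exact number, $\binom nk$, of queries that a deterministic algorithm needs for a finite approximation ratio, and a related bound for randomized algorithms, and
- a variant of the formula that gives, in closed form, monotone instances of the kind that the original procedure computes.

## 2 Definitions and algorithms

### 2.1 Definitions

We use the setting of Lijffijt et al. (2014), writing $n$ for their $n_C$ and $[n]=\{1,\dots,n\}$. An *instance* consists of a sample space $\Omega$ with a null distribution $Pr$, an observed sample $\omega_0\in\Omega$, a test statistic $T:\Omega\to\mathbb R$, and constraints $C_1,\dots,C_n\subseteq\Omega$ that all contain $\omega_0$. Our instances are finite and have $Pr(\omega_0)>0$, so the conditional probabilities in Eq. (1) exist and are positive.

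For $I\subseteq[n]$, put $\Omega_I=\bigcap_{i\in I}C_i$, with $\Omega_\emptyset=\Omega$. The $p$ value of $I$ is

$$p(I)=Pr\big(T(\omega)\ge T(\omega_0)\;\big|\;\omega\in\Omega_I\big). \tag{1}$$

A subset of $[n]$ with $k$ elements is called a *$k$-set*.

**Problem 1** Given an instance and $k$, find a $k$-set with the largest $p$ value.

For a real number $\alpha\ge1$, a $k$-set $A$ is *$\alpha$-approximate* if $p(I)\le\alpha\,p(A)$ for every $k$-set $I$. We write $\mathbf 1[\cdot]$ for the indicator of a condition.

### 2.2 Algorithms

A *query algorithm* receives $n$ and $k$, asks for the exact values $p(I)$ of sets $I\subseteq[n]$, and returns a $k$-set. The queried sets may have any size and may depend on earlier answers. The algorithm has no other access to the instance, and its computation is unrestricted.

A deterministic query algorithm has *approximation ratio* $\alpha$ if its output is $\alpha$-approximate on every instance with the given $n$ and $k$. The ratio may depend on $n$ and $k$ in any way.

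*Exhaustive search* queries all $\binom nk$ of the $k$-sets and has ratio 1. Every query takes at least one step, so a lower bound on the number of queries is also a lower bound on running time. We assume $1\le k<n$, since otherwise there is at most one candidate.

## 3 Theoretical results

Lijffijt et al. (2014) prove two hardness results, and we keep their numbering. The first (Sect. 3.1) already has a short proof and is included for completeness. The new argument is in Sect. 3.2, which does not depend on Sect. 3.1.

### 3.1 NP-hardness

Here the instance is given explicitly, with rational probabilities. The proof is the covering argument of Lijffijt et al., specialized to graphs and with weights that create a gap.

**Theorem 1** *Problem 1 is NP-hard. So is finding an $\alpha$-approximate $k$-set, for every fixed integer $\alpha\ge1$.*

*Proof* It is NP-hard to decide whether a graph with vertex set $[n]$ has $k$ vertices that cover all edges (Karp 1972). Let $\Omega$ consist of the edges and one further sample $\omega_0$, and let $T$ be the indicator of $\omega_0$. Make each edge $\alpha$ times as probable as $\omega_0$. Let $C_i$ contain all samples except the edges at vertex $i$.

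If $I$ leaves $u$ edges uncovered, then $p(I)=1/(1+\alpha u)$. This equals 1 for a cover and is less than $1/\alpha$ otherwise. Hence a cover of size $k$ exists if and only if any given $\alpha$-approximate $k$-set is a cover. □

### 3.2 Non-approximability

**Theorem 2** *Let $1\le k<n$. A deterministic query algorithm with a finite approximation ratio must, on some instance, query every $k$-set. In particular, one that always makes fewer queries than exhaustive search has no finite approximation ratio.*

*Proof* Let $\alpha$ be the approximation ratio, and put $\delta=1/(2n\alpha)$. For a $k$-set $S$ and a number $t\in[-\delta,1-\delta]$, we define an instance $(S,t)$ as follows.

A sample is a string of bits $(x_1,\dots,x_n,y)$. The test statistic is $y$, constraint $C_i$ requires $x_i=1$, and $\omega_0$ is the all-ones string. The bits $x_i$ are independent with mean $\delta$, and

$$Pr(y=1\mid x)=\delta+t\,L_S(x),\qquad\text{where}\quad L_S(x)=\prod_{i\in S}(x_i-\delta)\prod_{i\notin S}(1-x_i). \tag{2}$$

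This is a probability. Indeed, as $\delta\le1/2$, the interval $[-\delta,1-\delta]$ is closed under multiplication. It contains $0$, $t$ and each $x_i-\delta$, and the other factors are 0 or 1, so it contains $tL_S(x)$. Also $Pr(\omega_0)=\delta^{n+1}>0$, because $S\ne[n]$.

Conditioning on $\Omega_I$ sets $x_i=1$ for $i\in I$ and leaves the other $x_i$ independent with mean $\delta$. The $i$th factor of $L_S$ then has mean $0$ if $i$ lies in exactly one of $I$ and $S$, and mean $1-\delta$ otherwise. Multiplying these means, we obtain

$$E(L_S\mid\Omega_I)=(1-\delta)^n\,\mathbf 1[I=S],\qquad\text{so}\qquad p(I)=\delta+t\,(1-\delta)^n\,\mathbf 1[I=S]. \tag{3}$$

Run the algorithm on the instance with $t=0$, which does not depend on $S$ and in which every $p$ value is $\delta$. Suppose that it returns $A$ without querying some $k$-set $S$. By Eq. (3), it receives the same answers on $(S,t)$ for every $t$, and so it returns $A$ there too. We use $(1-\delta)^m\ge1-m\delta$ in both of the following cases.

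- If $A\ne S$, take $t=1-\delta$. Then $p(A)=\delta$, while $p(S)\ge1-n\delta\ge1/2>\alpha\delta$.
- If $A=S$, take $t=-\delta$. Then $p(A)\le n\delta^2<\delta/\alpha$, while every other $k$-set has value $\delta$.

In either case $A$ is not $\alpha$-approximate, a contradiction. □

Exhaustive search attains the bound, so the bound is exact. The second case is needed only for this exactness: the first case alone rules out algorithms with fewer than $\binom nk-1$ queries.

## 4 Applications of the construction

We give three further uses of Eqs. (2) and (3). None of them is needed for Theorem 2.

### 4.1 Randomized algorithms

**Theorem 3** *Let $1\le k<n$ and $\alpha\ge1$. For every randomized query algorithm that makes at most $q$ queries in each run, there is an instance on which its output is $\alpha$-approximate with probability at most $(q+1)/\binom nk$.*

*Proof* Take $\delta=1/(2n\alpha)$ and run the algorithm on the instance with $t=0$. Say that a run *touches* a $k$-set if it queries or returns it. Each run touches at most $q+1$ of the $k$-sets, so some $k$-set $S$ is touched with probability at most $(q+1)/\binom nk$.

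With the same random choices, a run that does not touch $S$ proceeds identically on $(S,1-\delta)$. By the first case in the proof of Theorem 2, its output is not $\alpha$-approximate there. □

### 4.2 Monotone *p* values

The instances of Lijffijt et al. (2014, Eq. (4)) have two features that their theorem does not mention. The hidden set has $p$ value exactly 1, and adding a constraint never lowers the $p$ value. One extra term in Eq. (2) gives both.

**Theorem 4** *Let $1\le k<n$ and $0<\delta\le1/2$. There are numbers $0<a_0\le\dots\le a_n$, with $a_k\le n\delta$ and $a_j=1$ for $j>k$, such that for every $k$-set $S$ some instance has $p(S)=1$ and $p(I)=a_{|I|}$ for all $I\ne S$.*

*Proof* Write $|x|=\sum_i x_i$. Keep the construction of Sect. 3.2, but let

$$Pr(y=1\mid x)=\delta+(1-\delta)^{1-k}L_S(x)+(1-\delta)\,\mathbf 1[\,|x|>k\,]. \tag{4}$$

If $|x|>k$, then $L_S(x)=0$ and the right-hand side is 1. It is also 1 if $x$ is the indicator vector of $S$. Every other $x$ has $x_i=0$ for some $i\in S$, so $|L_S(x)|\le\delta(1-\delta)^{k-1}$ and the right-hand side lies in $[0,2\delta]$. Thus Eq. (4) defines a probability, and $Pr(\omega_0)=\delta^n>0$.

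By the first identity in Eq. (3), $p(I)=a_{|I|}+(1-\delta)^{n-k+1}\mathbf 1[I=S]$, where

$$a_j=\delta+(1-\delta)\,Pr\big(|x|>k\;\big|\;x_1=\dots=x_j=1\big).$$

Setting a further bit to 1 cannot decrease $|x|$, so $a_j$ is non-decreasing in $j$. Clearly $a_j=1$ for $j>k$. Finally, $a_k=1-(1-\delta)^{n-k+1}$, which gives both $a_k\le n\delta$ and $p(S)=1$. □

### 4.3 Independent and non-discriminant constraints

Lijffijt et al. (2014) call a set $I$ *non-discriminant* if

$$\beta(I)=p(I)\,p(\emptyset)^{|I|-1}\prod_{i\in I}p(\{i\})^{-1}$$

equals 1. They prove that their greedy algorithm is optimal when all sets of size at most $k$ have this property.

In the instances $(S,t)$ of Sect. 3.2, the constraints are mutually independent under the null model. If $k\ge2$, Eq. (3) also gives $\beta(I)=p(I)/\delta$, which is 1 for every $I\ne S$. Hence, for $2\le k<n$, Theorem 2 still holds if the algorithm is promised that the constraints are independent and that at most one set fails to be non-discriminant.

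## 5 Related work

The problem, the non-approximability theorem, and the plan of hiding a single $k$-set are due to Lijffijt et al. (2014). So is the description of a sample by the constraints it satisfies and by its side of the threshold $T(\omega_0)$. They report that the problem and some of their theorems first appeared in Lijffijt et al. (2010). Their proof is the only earlier proof of the theorem that we know of. Our contribution is the distribution in Eq. (2), which replaces their Algorithm 2 together with the argument that it equalizes the $p$ values on each level.

Results of the same kind are known for other subset selection problems. Cover and Van Campenhout (1977) showed that the Bayes errors of the subsets of a set of measurements can be ordered in any way compatible with inclusion, so that no non-exhaustive selection procedure is always optimal. Comparing a reference function with one that hides a set is a standard method for query lower bounds; see, for example, Svitkina and Fleischer (2011). The averaging step in Theorem 3 is equally standard (Yao 1977).

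Li (2020) uses hidden sets to show that the ratio of two supermodular functions, both non-increasing or both non-decreasing, cannot be optimized within a bounded factor by polynomially many queries. The $p$ value is such a ratio, but that result does not imply Theorem 2. Here the numerator and denominator must arise from a probability distribution, and meeting this requirement is the main step of the proof. The analogous requirement for coverage functions is studied by Chakrabarty and Huang (2012).

The ingredients of Eq. (2) are classical. The product $\prod_{i\in S}(x_i-\delta)$ is, up to scaling, a basis function of biased Fourier analysis (O'Donnell 2014, Chap. 8). It is the biased analogue of a parity, and it conceals $S$ from all queries that do not contain $S$. The factors $1-x_i$ conceal $S$ from its proper supersets as well. The full product $L_S$ is a multiple of a multilinear Lagrange basis polynomial for the grid $\{\delta,1\}^n$.

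## 6 Conclusions

We have proved the non-approximability theorem of Lijffijt et al. (2014) using a null distribution given by one product formula. The formula changes the $p$ value of a single chosen $k$-set, upwards or downwards, and leaves all other values fixed. It follows that, for $1\le k<n$, a deterministic algorithm that sees only $p$ values needs exactly $\binom nk$ queries in the worst case to guarantee any finite approximation ratio. Like the original theorem, this is a statement about general null models. It leaves room for algorithms that exploit the structure of a particular null model or family of patterns.
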